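# Multi-stage Risk Control: Up to √n Stages at Nearly the Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems and other cascades set one threshold per stage, and each threshold changes the losses of the later stages. The general way to calibrate $K$ stages with exact expected risk control is to give each stage its own fold of the $n$ calibration points. This multiplies both the unused risk budget and the variance of the risk by $K$. We show that this factor can be avoided.

We give a randomized procedure that rehearses the calibration $O(\log n)$ times. It controls all $K$ expected risks in finite samples, for exchangeable data and bounded losses that vanish at a known setting. Suppose also that the data are i.i.d., each loss is monotone in its own threshold, and each risk crosses its fixed target level continuously. Then, once $n$ exceeds $K$ by logarithmic factors, each expected risk is within $1/n$ of its level, and with high probability all realized risks are within $\tilde O(n^{-1/2}+K/n)$ of theirs.

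For real-valued thresholds, this rate is optimal up to logarithms among rules that inspect a bounded number of upstream settings. Rehearsal is also necessary. A valid rule that passes through the stages only once, and leaves at most a small multiple of $n^{-1/2}$ of each budget unused, has worst-case mean squared error at least of order $\min\{K/n,1\}$.

## 1 Introduction

Conformal risk control (CRC) tunes one threshold of a predictive system from $n$ labeled examples (Angelopoulos et al., 2024). Its expected risk never exceeds the prescribed level. Under a continuity condition, the expected risk falls short of that level by only $O(1/n)$, and the risk of the deployed threshold fluctuates on the scale $n^{-1/2}$. The first property makes the method safe, and the other two make it economical.

Many systems have several thresholds. A search engine retrieves, filters and reranks, and the loss at each stage depends on all earlier choices. Xu et al. (2024) formulate risk control for two such stages. They obtain an asymptotic second-stage guarantee when the calibration data are reused, and a finite-sample guarantee when the data are split. They close by proposing the extension to $K$ stages. The difficulty is that the upstream thresholds, which are computed from the data, select the loss that is calibrated next. Splitting removes this selection bias, but leaves each stage with $n/K$ points.

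We ask whether all three properties of CRC can survive many stages. The answer depends on whether the calibrator may *rehearse*, that is, run through the stages with trial thresholds before committing. The table gives the orders for fixed levels and binary losses with continuous risks. Our upper bound also covers general bounded losses, and requires $n$ to exceed $K$ by logarithmic factors.

| Rule | Unused budget | Mean squared error of the risk |
|---|---|---|
| CRC, one stage | $1/n$ | $1/n$ |
| One fold per stage | $K/n$ | $K/n$ |
| Any valid one-pass rule (Theorem 4) | if $\le c/\sqrt n$ | $\gtrsim\min\{K/n,1\}$ |
| $O(\log n)$ passes (Theorem 2) | $\le 1/n$ | $\tilde O(1/n+K^2/n^2)$ |
| Any bounded number of passes (Theorem 3) | any | $\gtrsim 1/n+\min\{K^2/n^2,1\}$ |

Thus, for $K\le\sqrt n$, rehearsal recovers the one-stage guarantees up to logarithms. Without rehearsal, one fold per stage is optimal in order for the sum of the two error measures. The upper bound allows arbitrary dependence on upstream thresholds. The lower bounds hold even for losses that are monotone in every threshold, as in Xu et al.

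### Related work

**Sequential risk control.** Andéol et al. (2025) avoid splitting in a two-step problem whose losses are monotone in all arguments. MultiRisk (Joshi et al., 2025) treats any number of stages when each loss is a cost times an indicator built from fixed scores. Its unused budget is at most $A_k/(n+1)$, where $A_k$ comes from a recursion over the stages involving the cost bounds. Yang et al. (2026) allow scores to be refitted after earlier decisions and use a fresh fold for each refit. They show that reuse can invalidate rank-based rules. Theorem 4 gives a limitation for every one-pass rule. Learn-then-test (Angelopoulos et al., 2021) and the stability approach of Angelopoulos (2026) cover general losses, at the price of a confidence margin or a stability correction.

**Debiasing.** Procedure 1 feeds observed errors back into its targets, as adaptive conformal inference does (Gibbs and Candès, 2021). It also randomizes over a telescoping sequence, as in unbiased Monte Carlo estimation (Rhee and Glynn, 2015). We use the combination to cancel the selection bias of all stages at once.

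**Adaptive data analysis.** Differential privacy answers $T$ adaptive mean queries with error $\tilde O(T^{1/4}/\sqrt n)$ (Bassily et al., 2016). Feldman and Steinke (2017) treat medians on finite domains. See Lyu and Talwar (2024) and Gribelyuk et al. (2026) on the question of improving the error for means to $\tilde O(n^{-1/2}+\sqrt T/n)$. We need only $\tilde O(n^{-1/2}+T/n)$. Lemma 1 proves this directly, using description-length bounds (Dwork et al., 2015) and update counting (Hardt and Rothblum, 2010). It is a tool here, and we claim no priority for its rate. Guarantees of this kind bound the size of the error, but allow a bias of the same order.

Theorem 3 uses the trace-and-remove strategy of Hardt and Ullman (2014) and Steinke and Ullman (2015). It also uses ideas from lower bounds for private threshold learning (Bun et al., 2015; Alon et al., 2019).

## 2 Problem setup

Let $Z_1,\dots,Z_n$ be calibration points and $Z_{n+1}$ a test point. A system has thresholds $\theta\in[0,1]^K$ and jointly measurable losses
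$$L_i^{(k)}(\theta_{1:k})=\ell^{(k)}(\theta_{1:k};Z_i)\in[0,1],\qquad R^{(k)}(\theta_{1:k})=\mathbb E L_{n+1}^{(k)}(\theta_{1:k}).$$
Throughout, all losses vanish at $\mathbf 1=(1,\dots,1)$. Fix $n\ge2$ and levels $\alpha_k\in(0,1)$, and put
$$a=\min_k\min\{\alpha_k,1-\alpha_k\}.$$

A possibly randomized rule $\hat\theta$ is *valid* if
$$\mathbb E L^{(k)}_{n+1}(\hat\theta_{1:k})\le\alpha_k\qquad\text{for all }k. \tag{1}$$
For i.i.d. data the left side equals $\mathbb E R^{(k)}(\hat\theta_{1:k})$. We call $\alpha_k-\mathbb E R^{(k)}(\hat\theta_{1:k})$ the *slack*, and $\mathbb E(R^{(k)}(\hat\theta_{1:k})-\alpha_k)^2$ the *mean squared error*.

Both quantities matter. If operating at risk $r$ costs $f(r)$, the expected excess cost of a valid rule is at most $\|f'\|_\infty$ times the slack plus $\|f''\|_\infty/2$ times the mean squared error.

Validity will need only exchangeability. For accuracy, the levels must be attainable.

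**Assumption 1.** The data are i.i.d., and each $L_i^{(k)}$ is non-increasing and right-continuous in $\theta_k$. There are $\rho\in(0,a]$ and $\kappa\ge0$ with the following property. Whenever $|R^{(j)}(\theta_{1:j})-\alpha_j|\le\rho$ for all $j<k$, the function $s\mapsto R^{(k)}(\theta_{1:k-1},s)$

- is at least $\alpha_k+\rho$ at $s=0$,
- is at most $\alpha_k-\rho$ at $s=1$, and
- has no jump larger than $\kappa$.

Continuous risks have $\kappa=0$. Finite threshold grids are covered by treating the losses as step functions.

### 2.1 Access to the losses

A *probe* at $\theta_{1:k-1}$ returns the $n$ curves $s\mapsto L_i^{(k)}(\theta_{1:k-1},s)$. It amounts to running stage $k$ on the calibration data under that upstream setting. A *pass* chooses $\theta_1,\dots,\theta_K$ in order, probing at $\theta_{1:k-1}$ before choosing $\theta_k$. A *one-pass rule* makes a single pass and returns its thresholds. Stagewise plug-in calibration and stagewise data splitting are one-pass rules.

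## 3 Multi-stage risk control

### 3.1 Expected risk control by rehearsal

A *base rule* is any method that takes a data fold and a vector of target risks and returns thresholds. We do not try to make the base rule unbiased. We measure its error on fresh data and let the next run repay that error. The next run is deployed with a smaller probability, so its own error counts for less.

**Procedure 1.** Put $J=\lceil\log(2n)/\log(1+a)\rceil$ and $N=\lfloor n/(2J)\rfloor$. If $N=0$, return $\mathbf 1$. Otherwise take disjoint folds $\mathcal I_1,\mathcal I_1',\dots,\mathcal I_J,\mathcal I_J'$ of size $N$, and set $t^1=(\alpha_1,\dots,\alpha_K)$. For $j=1,\dots,J$:

1. **Rehearse.** If all coordinates of $t^j$ are positive, obtain $\theta^j$ from the base rule on $\mathcal I_j$ with targets $t^j$. Otherwise set $\theta^j=\mathbf 1$.
2. **Measure.** Compute $Y_k^j=N^{-1}\sum_{i\in\mathcal I_j'}L_i^{(k)}(\theta^j_{1:k})$ for each $k$.
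3. **Correct.** Set $t_k^{j+1}=\alpha_k+(1+a)(t_k^j-Y_k^j)$ for each $k$.

Return $\theta^j$ with probability $p_j=a(1+a)^{-j}$. Return $\mathbf 1$ with the remaining probability $w=(1+a)^{-J}\le1/(2n)$.

**Theorem 1.** *If $Z_1,\dots,Z_{n+1}$ are exchangeable, Procedure 1 satisfies (1) for every base rule. When $N\ge1$,*
$$\alpha_k-\mathbb E L_{n+1}^{(k)}(\hat\theta_{1:k})=w\big(\alpha_k+a\,\mathbb E[t_k^J-Y_k^J]\big)\ge0 .$$

The theorem needs no monotonicity, and the number of folds does not depend on $K$.

### 3.2 A base rule that reuses its data

It remains to hit $K$ targets accurately with one fold. Our base rule spends a few fresh points per stage to propose thresholds. It evaluates the proposals on data shared by all stages.

Set
$$\Lambda=4\log n,\qquad r=\Big\lfloor \frac N{2K}\Big\rfloor,\qquad b=\Big\lfloor\frac N{2\log_2n}\Big\rfloor,\qquad T=K\lceil\log_2(r+1)\rceil .$$
Let $M=2^{D-1}$, with $D\ge1$, be the largest power of two not exceeding $\min\{b/(4T),\sqrt{b/(20\Lambda)}\}$. If $n<16$, $r=0$, or no such $M$ exists, return $\mathbf 1$. Otherwise put
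$$x=T+5M\Lambda,\qquad \eta=9\sqrt{x/(bM)},\qquad M_\ell=2^{1-\ell}M\quad(1\le\ell\le D).$$

From the fold, take $K$ batches of size $r$ and $D+1$ blocks of size $b$, all disjoint. They fit because $D+1\le\log_2n$. Write $P_0,\dots,P_D$ for the empirical measures of the blocks, and $P$ for the population law.

**The estimator.** Maintain functions $u_1,\dots,u_D$ on the sample space, initially zero. Given a function $q$ with values in $[0,1]$, define
$$\Delta_\ell(q)=(P_\ell-P_{\ell-1})q-P_0(u_\ell q).$$
For each $\ell$ in turn, repeat the update $u_\ell\leftarrow u_\ell+\eta\,\mathrm{sign}(\Delta_\ell(q))\,q$ while $|\Delta_\ell(q)|>\eta$. Abort as soon as some $u_\ell$ has received $M_\ell$ updates in total. Otherwise estimate $Pq$ by
$$P_0\Big[\Big(1+\sum_\ell u_\ell\Big)q\Big]=P_Dq-\sum_\ell\Delta_\ell(q). \tag{2}$$

The right side shows that the estimate is close to the mean of the last block. The left side shows that the later blocks affect it only through the updates, whose permitted number halves from one block to the next.

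**Procedure 2.** Given targets $t$, do the following for $k=1,\dots,K$. If the estimator aborts, set all remaining thresholds to 1.

1. **Propose.** For each $i$ in batch $k$, draw $U_i$ uniformly from $(0,1)$. Put $S_i=\inf\{s:L_i^{(k)}(\theta_{1:k-1},s)\le U_i\}$, with $\inf\emptyset=1$. The candidates are the distinct values among the $S_i$, $0$ and $1$.
2. **Search.** Start with endpoints $0$ and $1$, and bisect the ordered list of candidates. At a candidate $s$, apply the estimator to $q=\ell^{(k)}(\theta_{1:k-1},s;\cdot)$. Make $s$ the upper endpoint if the estimate is at most $t_k$, and the lower endpoint otherwise.
3. **Select.** When the endpoints are adjacent, let $\theta_k$ be the upper one.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Put*
$$\varepsilon_n=C\left(\frac{\log^{5/2}n}{\sqrt{an}}+\frac{K\log^4n}{an}\right).$$
*Suppose Assumption 1 holds and $\varepsilon_n+3\kappa\le\rho$. Then Procedure 1, with Procedure 2 as its base rule, makes at most $J=O(a^{-1}\log n)$ passes and satisfies*
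$$\alpha_k-\frac1n\le\mathbb E R^{(k)}(\hat\theta_{1:k})\le\alpha_k\qquad\text{for all }k,$$
$$\mathbb P\Big(\max_k\big|R^{(k)}(\hat\theta_{1:k})-\alpha_k\big|>\varepsilon_n+3\kappa\Big)\le\frac1n .$$

The procedure does not need to know $\rho$ or $\kappa$. Its slack is at most $1/n$ at every stage, even when the risks have jumps much larger than $1/n$.

### 3.3 Lower bounds

Let $\mathcal C$ be the class of i.i.d. systems with these properties:

- The losses are binary, and are non-increasing and right-continuous in *every* threshold.
- $L^{(k)}_i(\theta_{1:k-1},0)=1$ and $L^{(k)}_i(\theta_{1:k-1},1)=0$ for every upstream setting.
- Each $R^{(k)}$ is continuous in $\theta_k$.

These systems satisfy Assumption 1 with $\rho=a$ and $\kappa=0$. For a given rule, let $\beta$ and $v$ be the suprema of its slack and its mean squared error over $\mathcal C$ and over all stages.

**Theorem 3.** *Every rule has $v\ge a^2/(81n)$. If the number of probes is bounded by some finite $Q$, which may depend arbitrarily on $n$, $K$ and the levels, then also*
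$$v\ge\frac1{32}\min\Big\{a,\frac K{4n}\Big\}^2 .$$

For fixed levels, both terms of $\varepsilon_n$ are therefore necessary up to logarithms, among rules with boundedly many probes.

**Theorem 4.** *Suppose a one-pass rule is valid on $\mathcal C$ and has $\beta\le a/(12\sqrt n)$. Then*
$$v\ge\frac{a^2}{576}\min\Big\{\frac Kn,1\Big\}.$$

The theorem allows any randomization and any reuse of data. The next corollary compares the two kinds of rule on a single scale.

**Corollary 1.** *Let $K\le\sqrt n$, and consider rules that are valid on $\mathcal C$. For constants $c_a,C_a>0$ depending only on $a$,*
$$\frac{c_a}n\le\inf_{\text{all rules}}(\beta+v)\le\frac{C_a\log^8n}{n},\qquad \frac{c_aK}n\le\inf_{\text{one-pass rules}}(\beta+v)\le\frac{3K}n .$$
*The last upper bound is attained by giving each stage its own fold.*

## 4 Application to ranked retrieval

For a query $X$, let $\hat{\mathcal C}^{(0)}$ be its finite set of candidate documents. Stage $k$ keeps
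$$\hat{\mathcal C}^{(k)}=\{d\in\hat{\mathcal C}^{(k-1)}:\ \mathcal M_k(X,d;\theta_{1:k-1})\ge1-\theta_k\},$$
where the scores $\mathcal M_k$ lie in $(0,1)$. The scorer may depend on the upstream thresholds in any way. For example, it may be retrained, on separate training data, on the documents that survive the earlier stages.

Given nonnegative relevance weights $w_d^{(k)}$ that sum to one for each query, take
$$L^{(k)}=\sum_dw_d^{(k)}\,\mathbb 1\{d\notin\hat{\mathcal C}^{(k)}\}.$$
Uniform weights on the relevant documents give the retrieval loss of Xu et al. (2024). Normalized rank discounts give their ranking loss. All these losses vanish at $\mathbf 1$, so Theorem 1 applies.

Now suppose the queries are i.i.d. and the scores have no atoms. Then each risk is continuous in its own threshold and equals one at $\theta_k=0$. If $w_d^{(k)}\le B_kw_d^{(k-1)}$ for constants $B_k$, then
$$R^{(k)}(\theta_{1:k-1},1)\le B_kR^{(k-1)}(\theta_{1:k-1}).$$
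Hence Assumption 1 holds with $\kappa=0$ for any $\rho\in(0,a]$ such that $B_k(\alpha_{k-1}+\rho)\le\alpha_k-\rho$ for all $k\ge2$. Theorem 2 applies once $\varepsilon_n\le\rho$.

## 5 Conclusion & Discussion

With rehearsal, exact and tight expected risk control extends to $K$ stages at an additive cost of $\tilde O(K/n)$ in accuracy. Without rehearsal, comparable tightness multiplies the worst-case variance by a factor of order $K$.

**Constants.** Our results concern rates. The logarithmic factors and the dependence on $a$ are not optimized, and we report no experiments. For two or three stages at ordinary sample sizes, splitting should be preferred to Procedure 2.

**Remaining questions.** We do not determine the fewest passes that suffice. The $K/n$ lower bound uses very finely resolved thresholds and a bounded number of probes. It makes no claim about a fixed coarse grid, or about a rule that can inspect all upstream settings at once.

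# Technical Appendix

## A Upper bounds

### A.1 Proof of Theorem 1

The case $N=0$ is immediate. Otherwise write $d_k^j=t_k^j-Y_k^j$, with $d_k^0=0$.

We first show by induction that $t_k^j\ge-1$ and $d_k^j\ge-1$ for all $j$ and $k$. Suppose $t^j_k\ge-1$ for all $k$. If all these targets are positive, then $d_k^j>-1$ because $Y_k^j\le1$. Otherwise $Y^j=0$, so $d_k^j=t_k^j\ge-1$. In both cases $t_k^{j+1}\ge\alpha_k-(1+a)\ge-1$.

Since $(1+a)p_j=p_{j-1}$, the correction step gives
$$p_j(\alpha_k-Y_k^j)=p_jd_k^j-p_{j-1}d_k^{j-1}.$$
Summing over $j$,
$$\sum_{j=1}^Jp_j(\alpha_k-Y_k^j)=p_Jd_k^J=wa\,d_k^J. \tag{3}$$

The vector $\theta^j$ depends on neither $\mathcal I_j'$ nor the test point. Exchangeability therefore gives $\mathbb EY_k^j=\mathbb EL_{n+1}^{(k)}(\theta^j_{1:k})$. The losses vanish at $\mathbf 1$, so
$$\mathbb EL^{(k)}_{n+1}(\hat\theta_{1:k})=\sum_jp_j\mathbb EY_k^j.$$
Taking expectations in (3) proves the identity. Its right side is at least $w(\alpha_k-a)\ge0$. ∎

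### A.2 Accuracy of the estimator

**Lemma 1.** *Fix a binary decision tree of depth at most $T$. At each node, a function $q$ with values in $[0,1]$ is estimated, and the next node is chosen by comparing the estimate with a number attached to the node. Suppose the blocks are i.i.d. from $P$, with the parameters of Section 3.2. With probability at least $1-n^{-3}$, the estimator does not abort and every estimate has error at most $(D+1)\eta$.*

**Proof.** The choice of parameters gives
$$2Mx\le b,\qquad \eta M\le 9/\sqrt2<8,\qquad 2TD+1\le e^\Lambda.$$
Put $x_\ell=xM_\ell/M$. Then $x_1=x$ and $x_\ell\ge5M_\ell\Lambda$.

*A potential.* Let
$$\Phi_\ell(u)=(P_\ell-P_{\ell-1})u-\tfrac12P_0u^2.$$
An update of $u_\ell$ increases $\Phi_\ell$ by $\eta|\Delta_\ell(q)|-\frac12\eta^2P_0q^2\ge\eta^2/2$. So if $u_\ell$ causes an abort, its final value $u$ satisfies
$$\Phi_\ell(u)\ge\eta^2M_\ell/2,\qquad\|u\|_\infty\le\eta M_\ell. \tag{4}$$

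*Two tail bounds.* Fix a function $u$ with $\|u\|_\infty\le U\le8$, a block $j$, and $z>0$. Each of the following inequalities fails with probability at most $e^{-z}$, the first for either fixed sign:
$$\pm(P_j-P)u\le\tfrac18Pu^2+8z/b, \tag{5}$$
$$P_0u^2\ge\tfrac12Pu^2-U^2z/b. \tag{6}$$
Both follow from Markov's inequality applied to an exponential moment. For (5), use $e^y\le1+y+y^2$ with $y=\pm u/8\le1$. For (6), use $e^{-y}\le1-y/2$ with $y=u^2/U^2\in[0,1]$.

*A count that is independent of all blocks.* Let $\mathcal W_\ell$ consist of all sums of $M_\ell$ terms $\pm\eta q$ in which the functions $q$ lie on one path of the tree. Then
$$|\mathcal W_\ell|\le2^T(2T)^{M_\ell}\le e^{T+M\Lambda}.$$
By a union bound, except with probability $e^{-\Lambda}$, inequality (6) holds on $\mathcal W_\ell$ with $z=x$ and $U=\eta M_\ell$. Likewise, except with probability $2e^{-\Lambda}$, inequality (5) bounds both $(P_1-P)u$ and $(P-P_0)u$ on $\mathcal W_1$ with $z=x_1$.

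*A smaller count for $\ell\ge2$.* Condition on blocks $0,\dots,\ell-2$. Let $\mathcal U_\ell$ be the set of values with which $u_\ell$ can cause an abort as the other blocks vary.

The *record* of such a run lists the query number, index and sign of every update of $u_{\ell-1},\dots,u_D$. It has at most $\sum_{j\ge\ell-1}M_j\le4M_\ell$ entries.

We claim that the record determines the final value of $u_\ell$. To see this, induct over the queries. The updates of $u_1,\dots,u_{\ell-2}$ are computed from the conditioned blocks, and the other updates are listed in the record. The left side of (2) then determines the estimate, and hence the next query. It follows that
$$|\mathcal U_\ell|\le(2TD+1)^{4M_\ell}\le e^{4M_\ell\Lambda}.$$
This family does not depend on blocks $\ell-1$ and $\ell$. So, except with probability $2e^{-\Lambda}$, inequality (5) bounds both $(P_\ell-P)u$ and $(P-P_{\ell-1})u$ on $\mathcal U_\ell$ with $z=x_\ell$.

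*No abort.* Outside these exceptional events, a value $u$ with which $u_\ell$ causes an abort would satisfy
$$\Phi_\ell(u)\le\frac{16x_\ell}b+\frac{\eta^2M_\ell^2x}{2b}\le\Big(\frac{16}{81}+\frac14\Big)\eta^2M_\ell<\frac{\eta^2M_\ell}2 .$$
This contradicts (4).

*Accuracy.* Since $M_D=1$, a run that does not abort never updates $u_D$. Its queries therefore coincide with those of a run in which the loop for $u_D$ is omitted. The latter queries are independent of block $D$. By Hoeffding's inequality, they all satisfy $|(P_D-P)q|\le\eta$, except with probability $2Te^{-2b\eta^2}\le e^{-\Lambda}$.

Identity (2) now gives the error bound. The total failure probability is at most $(3D+1)n^{-4}\le n^{-3}$. ∎

### A.3 Proof of Theorem 2

*Parameters.* If $C$ is large enough, the condition $\varepsilon_n\le1/2$ ensures that all parameters exist. It also gives, up to absolute constants,
$$N\gtrsim\frac{an}{\log n},\qquad b\gtrsim\frac{an}{\log^2n},\qquad r\gtrsim\frac NK,\qquad T\lesssim K\log n.$$
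Maximality of $M$ gives $1/M\lesssim T/b+\sqrt{\Lambda/b}$. Since $\eta^2=81\{T/(bM)+5\Lambda/b\}$, we get $\eta\lesssim T/b+\sqrt{\Lambda/b}$. Thus we may choose $C$ so that
$$(D+1)\eta+\Lambda/r+\sqrt{2\log n/N}\le\varepsilon_n/3. \tag{7}$$
Put $\delta=\varepsilon_n/3+\kappa$, so that $\delta\le\rho/3$.

*One run of Procedure 2.* Fix targets with $|t_k-\alpha_k|\le2\delta$ for all $k$. Conditional on all batches and all $U_i$, the searches form a fixed tree of depth at most $T$. So Lemma 1 applies.

Next condition on $\theta_{1:k-1}$, which is independent of batch $k$ and its uniform variables. Write $R(s)=R^{(k)}(\theta_{1:k-1},s)$. By monotonicity and right-continuity, $\mathbb P(S_i>s)=R(s)$ for $s<1$. Hence
$$\mathbb P(s<S_i<s')=R(s)-R(s'-)\qquad(0\le s<s'\le1).$$

Represent the $S_i$ as quantile transforms of uniform variables. An open interval that contains no $S_i$ has probability at most the largest of the $r+1$ uniform spacings. This spacing exceeds $\Lambda/r$ with probability at most $(r+1)e^{-\Lambda}$. Therefore, except with probability $K(r+1)n^{-4}\le n^{-3}$, adjacent candidates $s<s'$ satisfy $R(s)-R(s'-)\le\Lambda/r$ at every stage.

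On these events we show by induction on $k$ that
$$|R^{(k)}(\theta_{1:k})-t_k|\le(D+1)\eta+\Lambda/r+\kappa. \tag{8}$$
By the induction hypothesis, the earlier risks are within $3\delta\le\rho$ of their levels. So Assumption 1 applies at stage $k$. The final endpoints $s<s'$ satisfy
$$R(s)\ge t_k-(D+1)\eta,\qquad R(s')\le t_k+(D+1)\eta.$$
For an endpoint that was tested, this is Lemma 1. For an untested endpoint, which is $0$ or $1$, it is Assumption 1. Finally $R(s)-R(s')\le\Lambda/r+\kappa$, which proves (8).

*All rehearsals.* Condition on the rounds before round $j$, and suppose $|t^j_k-\alpha_k|\le2\delta$ for all $k$. These targets are positive, and (8) holds except with probability $2n^{-3}$. By Hoeffding's inequality,
$$|Y_k^j-R^{(k)}(\theta^j_{1:k})|\le\sqrt{2\log n/N}\qquad\text{for all }k,$$
except with probability $2Kn^{-4}\le2n^{-3}$. Then (7) gives $|d_k^j|\le\delta$, and hence $|t_k^{j+1}-\alpha_k|\le2\delta$.

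By induction on $j$, there is an event of probability at least $1-4Jn^{-3}\ge1-1/(2n)$ on which
$$|d_k^j|\le\delta,\qquad|R^{(k)}(\theta^j_{1:k})-\alpha_k|\le3\delta\qquad\text{for all }j,k.$$
Since $w\le1/(2n)$, the probability bound of the theorem follows.

The quantity in (3) is always at most one, and on this event it is at most $wa\delta$. The slack is therefore at most
$$w(\alpha_k+a\delta)+\frac1{2n}\le\frac1n.$$
It is nonnegative by Theorem 1. ∎

## B Lower bounds

### B.1 Building monotone systems

Fix an integer $m$. For each stage $k$ and each *history* $c_{1:k-1}\in\{0,\dots,m\}^{k-1}$, suppose we are given a random curve $F_{k,c_{1:k-1}}:[0,1]\to\{0,1\}$. Assume it is non-increasing and right-continuous, equals 1 at 0 and 0 at 1, and has a continuous mean.

Divide $[0,1]$ into equal windows, one for each history of stage $k$. Place lexicographically larger histories further to the left. Given $\theta$, define the following recursively in $k$:

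- $\tau_k$ is the position of $\theta_k$ in the window of $c_{1:k-1}$, rescaled and clipped to $[0,1]$;
- $c_k=\lfloor m\tau_k\rfloor$;
- $L^{(k)}(\theta_{1:k})=F_{k,c_{1:k-1}}(\tau_k)$.

The map from $\theta$ to $(\tau,c)$ depends only on $m$.

**Lemma 2.** *This system belongs to $\mathcal C$.*

**Proof.** Let $\theta\le\theta'$ coordinatewise. If their histories at stage $k$ agree, then $\tau_k\le\tau_k'$, and monotonicity of the curve applies. Otherwise, at the first disagreement we have $c_j<c'_j$. So the window for $\theta'$ lies to the left of the window for $\theta$, and therefore $\tau_k=0$ or $\tau_k'=1$. In every case $L^{(k)}(\theta_{1:k})\ge L^{(k)}(\theta'_{1:k})$.

If $\theta'\downarrow\theta$, the histories eventually agree, by induction on the stage and right-continuity of the floor function. This gives right-continuity of the losses. The endpoint and continuity conditions are inherited from the curves. ∎

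### B.2 Proof of Theorem 4

*The systems.* Let $Z=(\zeta,V)$. Here $V$ is uniform on $(0,1)$, and $\zeta\in\{\pm1\}$ is independent of $V$ with mean $h$. Put $g(\tau)=\min\{\tau,1-\tau\}$. For a sign $\sigma$, use the curve
$$F^\sigma(\tau)=\mathbb 1\{V<1-\tau+\sigma\zeta g(\tau)\},$$
whose mean is $1-\tau+\sigma hg(\tau)$. By Lemma 2, any assignment of signs to stages and histories gives a system in $\mathcal C$.

We use $h=0$ and $h=h_1:=(2n)^{-1/2}$. The Kullback–Leibler divergence between the two sample laws is at most $nh_1^2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Draw independent fair signs $\sigma_1,\dots,\sigma_K$, and use $\sigma_k$ at every history of stage $k$. Run the rule, and let $\tau_k,c_k$ correspond to its output. Its error at stage $k$ is
$$e_k(h)=1-\tau_k-\alpha_k+\sigma_khg(\tau_k),\qquad \mathbb E_he_k(h)^2\le v .$$

*Small slack forces small conditional bias.* Let $\mathcal F_k$ be generated by $\sigma_{1:k}$ and $c_{1:k}$. Put
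$$\mu_k^\pm=\mathbb E_h[e_k(h)\mid\mathcal F_{k-1},\sigma_k=\pm1].$$

Fix $h$ and $\sigma_{1:k-1}$, and form two further systems that use these signs before stage $k$. At each history of stage $k$, the first system uses the sign with the larger $\mu_k^\pm$. The second uses the sign with the smaller one. Later signs are arbitrary.

Until it chooses $\theta_k$, a one-pass rule sees only the curves along its own path. Its mean errors at stage $k$ in the two systems are therefore the means of $\max\{\mu_k^+,\mu_k^-\}$ and $\min\{\mu_k^+,\mu_k^-\}$. Both lie in $[-\beta,0]$. Subtracting and averaging over $\sigma_{1:k-1}$ gives
$$\mathbb E_h|\mu_k^+-\mu_k^-|\le\beta.$$
The sign $\sigma_k$ is independent of $\mathcal F_{k-1}$, so
$$\mathbb E_h\big|\mathbb E_h[\sigma_ke_k(h)\mid\mathcal F_{k-1}]\big|\le\beta/2. \tag{9}$$

*Averaging the errors.* Let $G(h)=K^{-1}\sum_k\sigma_ke_k(h)$. Replacing $\tau_k$ by $c_k/m$ changes $e_k(h)$ by at most $2/m$ and makes it $\mathcal F_k$-measurable. Split the resulting sum into its conditional means and its martingale differences. Inequality (9) and orthogonality of the differences give
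$$\mathbb E_h|G(h)|\le\beta/2+\sqrt{v/K}+O(1/m). \tag{10}$$

On the other hand, $g$ is 1-Lipschitz and $g(1-\alpha_k)\ge a$. Hence, for every realization,
$$G(h_1)-G(0)=\frac{h_1}K\sum_kg(\tau_k)\ge h_1\Big(a-\frac1K\sum_k|e_k(0)|\Big).$$
Integrate this against the minimum of the two joint laws of the data, the signs and the rule's randomness. That measure has mass at least $1/2$ and is dominated by each law. Applying (10) and letting $m\to\infty$ gives
$$\beta+2\sqrt{v/K}\ge\frac{a/2-\sqrt v}{\sqrt{2n}} .$$

If $\sqrt v>a/4$, the conclusion holds. Otherwise the right side is at least $a/(6\sqrt n)$, and the hypothesis on $\beta$ yields $v\ge a^2K/(576n)$. ∎

### B.3 Proof of Theorem 3

For the first claim, use the systems of Section B.2 with all signs positive. Then
$$e_1(h_1)-e_1(0)\ge h_1(a-|e_1(0)|).$$
The same integration gives $2\sqrt v\ge h_1(a/2-\sqrt v)$. Hence $\sqrt v\ge ah_1/6\ge a/(9\sqrt n)$.

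For the second claim, we need random positions that reveal their order but not their indices. Such distributions are known (Gravin et al., 2023). We include a short proof.

**Lemma 3.** *For every integer $H$ and every $\xi>0$, there are an integer $m$ and random integers $1\le X_1<\dots<X_H\le m-2$ with the following property. For all $B,B'\subset[H]$ of equal size, the increasing tuples $X_B$ and $X_{B'}$ have laws within total variation distance $\xi$.*

**Proof.** Consider a zero-sum game. One player chooses the tuple $X$. For every pair $B,B'$, the other player chooses a $[0,1]$-valued function $f_{B,B'}$ on subsets of $[m-2]$ of size $|B|$. The payoff is
$$\sum_{B,B'}\big(f_{B,B'}(X_B)-f_{B,B'}(X_{B'})\big).$$

Given the functions, color each subset of size at most $H$ by all its function values, rounded down to multiples of $4^{-H}\xi$. The number of colors does not depend on $m$. For large $m$, Ramsey's theorem gives an $H$-element set whose subsets have colors depending only on their size. Choosing this set makes the payoff at most $\xi$.

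The payoff is linear in the functions, which range over a compact convex set. By the minimax theorem, some law for $X$ has expected payoff at most $\xi$ against all functions. The supremum of that expected payoff is the sum of the total variation distances. ∎

*The systems.* Put
$$H=8K,\qquad \pi=\min\{a,K/(4n)\},\qquad \xi=\big(4KH\,2^{H(Q+1)}\big)^{-1}.$$
For each $A\subset[H]$, draw an independent tuple $X^A$ from Lemma 3. These tuples specify the system.

A data point is $Z=(I,V,W)$, with independent coordinates. The variables $V,W$ are uniform on $(0,1)$. The *type* $I$ equals each $l\in[H]$ with probability $\pi/H$, and equals $0$ otherwise.

Each history determines sets $A_k$ of removed types, starting from $A_1=\emptyset$. Call stage $k$ *interior* if
$$X_l^{A_k}\le c_k<X_{l'}^{A_k}$$
for two consecutive elements $l<l'$ of $[H]\setminus A_k$. In that case set $A_{k+1}=A_k\cup\{l,l'\}$. Otherwise set $A_{k+1}=A_k$.

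The curve at stage $k$ is $\mathbb 1\{(y+V)/m>\tau\}$, where
$$y=\begin{cases}X_I^{A_k}&\text{if }I\in[H]\setminus A_k,\\ m-1&\text{if }I=0\text{ and }W\le(\alpha_k-\pi/2)/(1-\pi),\\0&\text{otherwise.}\end{cases}$$
By Lemma 2, every realization of the tuples gives a system in $\mathcal C$.

*A stage that is not interior has a large error.* At most $2K=H/4$ types are ever removed. If $c_k$ is below the positions of all remaining types, the risk is at least $\alpha_k-\pi/2+3\pi/4$. If $c_k$ is at or above the largest such position, the risk is at most $\alpha_k-\pi/2+\pi/H$. In both cases the error is at least $\pi/4$ in absolute value.

*An interior stage uses up a sampled type.* Let $\mathcal S\subset[H]$ be the set of nonzero types in the sample, so that $\mathbb E|\mathcal S|\le n\pi\le K/4$. Let $\Omega$ consist of the sample, the rule's randomness, and the positions $X^A_l$ for all $A$ and all $l\in\mathcal S\setminus A$.

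The reply to a probe is determined by $\Omega$ and the removed set at that probe. There are at most $2^{HQ}$ sequences of such sets. For each fixed sequence, simulating the rule makes every output cell $c_k$ a function of $\Omega$. Where the simulation is undefined, assign an arbitrary value.

Fix one such function $c(\Omega)$, a set $A$, and consecutive elements $l<l'$ of $[H]\setminus A$. Condition on the sample, the rule's randomness, and all tuples other than $X^A$. Suppose $l,l'\notin\mathcal S$, and put $B=\mathcal S\setminus A$. Then $c=f(X^A_B)$ for a fixed function $f$. The index $l$ has the same rank in $B\cup\{l\}$ as $l'$ has in $B\cup\{l'\}$. Lemma 3 therefore gives
$$\mathbb P(X^A_l\le c<X^A_{l'})=\mathbb P\big(X_l^A\le f(X^A_B)\big)-\mathbb P\big(X_{l'}^A\le f(X^A_B)\big)\le\xi .$$

Take a union bound over the sequences, the stages, the sets $A$ and the pairs $l,l'$. With probability at least $3/4$, every interior stage of the actual output removes at least one member of $\mathcal S$ that had not been removed before.

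The expected number of interior stages is thus at most $\mathbb E|\mathcal S|+K/4\le K/2$. Averaged over the stages and the tuples, the mean squared error is at least $\frac12(\pi/4)^2$. Some system in $\mathcal C$ and some stage attain at least this value. ∎

### B.4 Proof of Corollary 1

The first lower bound is Theorem 3. When $\varepsilon_n\le a$, Theorem 2 gives $\beta\le1/n$ and $v\le\varepsilon_n^2+1/n$, which proves the first upper bound. Since $K\le\sqrt n$, the remaining values of $n$ are bounded in terms of $a$ and can be absorbed into $C_a$.

For a one-pass rule, either $\beta>a/(12\sqrt n)\ge aK/(12n)$, or Theorem 4 gives $v\ge a^2K/(576n)$.

Finally, give each stage $n'=\lfloor n/K\rfloor$ fresh points. On $\mathcal C$, their loss curves have the form $\mathbb 1\{S_i>s\}$, where the $S_i$ are i.i.d. and continuous given the upstream thresholds. Let $j=\lfloor(n'+1)\alpha_k\rfloor$. Choose the $j$th largest $S_i$, or choose 1 if $j=0$. The resulting risk has the $\mathrm{Beta}(j,n'+1-j)$ law, or equals zero if $j=0$. The rule is therefore valid, with $\beta\le1/(n'+1)\le K/n$ and $v\le2K/n$. ∎
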